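\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\EF}{\ensuremath{\mathsf{EF1}}}
\newcommand{\EFX}{\ensuremath{\mathsf{EFX}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spr}{\operatorname{spread}}

\title{Stable EF1 Allocations for Additive Valuations\\ in a Variable Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
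When an item is lost, added or revalued, an allocation that was \emph{envy-free up to one item} (\EF) may cease to be so, and a repair may have to move a constant fraction of all items. We show that, for additive valuations and an unchanging set of agents, well-chosen allocations avoid this over any sequence of changes.

Our main result is a deterministic \EF\ allocation rule for any number $n$ of agents with additive valuations over goods. If the goods are named by integers in $\{1,\dots,m\}$, then its outputs on two instances that differ in one good differ in only $O(n^2\log^3(nm))$ goods. The rule depends on the current instance alone. For fixed $n$, we obtain such a rule for mixtures of goods and chores as well, with the bound $O(\log^3 m)$.

Next, we allow the allocation to depend on the history. For fixed $n$ and arbitrary additive valuations, we maintain \EF\ by moving a \emph{constant} number of items after each change, in the worst case. This rests on a new fully dynamic rounding theorem in fixed dimension. To our knowledge, the best previous bound for three or more agents with general additive valuations was $O(T^{3/2})$ moves for $T$ arriving goods, with no losses. Our bounds concern the number of items moved, not the running time.

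Finally, already for two agents, linearly many moves can be necessary if the initial \EF\ allocation is arbitrary, if the valuations are submodular, or if \EFX\ is required.
\end{abstract}

\tableofcontents

\section{Introduction}

The theory of \emph{fair division} asks how to share a set of items among agents who value them differently. For indivisible items, the standard guarantee is \emph{envy-freeness up to one item} (\EF) \cite{Budish,LMMS}: any envy of one agent for another disappears once a single item is disregarded. For additive valuations such allocations always exist, whether the items are goods, chores, or a mixture of the two (\emph{mixed manna}) \cite{ACIW}.

An allocation is often in use for a long time, during which items break, new ones are acquired, and values are revised. Chandramouleeswaran, Nimbhorkar and Rathi \cite{CNR} proposed to study how \EF\ can be restored in this \emph{variable setting} with little disruption. They give restoration algorithms for identical valuations over goods or over chores, and for orientations under binary graphical valuations. They also show that restoration by single-item transfers that create no new \EF-envy can be impossible, even for additive binary valuations. They close by asking how simple the permitted operations can be if fairness is to remain reachable.

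If the starting point is an arbitrary \EF\ allocation, the answer is negative. Konev et al.\ \cite{KPKP} show that a tiny change in one value can force a third of the goods to move. But whoever manages a variable system also chooses its allocations. This raises the following question.

\begin{quote}
\emph{Can \EF\ allocations be chosen so that every change is repaired by moving a few items, and so that this remains true after any number of repairs?}
\end{quote}

The second requirement is the difficult one. A round-robin allocation can be repaired once with $O(n)$ moves \cite{MAK,KPKP}, but the result need not be a round-robin allocation. For $T$ arriving goods and no losses, He et al.\ \cite{HPPZ} maintain \EF\ with $O(T^{3/2})$ moves in total, and they prove a lower bound of $\Omega(T)$.

\paragraph{Our Contribution:}
We answer the question affirmatively for additive valuations. The results are listed below and in Table~\ref{tab:results}.
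\begin{enumerate}
\item In Section~\ref{sec:rule}, we construct a deterministic \EF\ rule whose output barely depends on any single item (Theorem~\ref{thm:rule}). For goods, its sensitivity is polynomial in the number of agents and polylogarithmic in the largest item name. With this rule, recomputing the allocation from scratch is itself a small repair.
\item In Section~\ref{sec:rounding}, we show that vectors of a fixed dimension can be rounded, under insertions and deletions, with a constant number of changes per update. The error is bounded relative to the vectors that are currently present (Theorem~\ref{thm:round}).
\item In Section~\ref{sec:constant}, we use this to maintain \EF\ for a fixed number of agents and additive mixed manna, with a constant number of moves per update in the worst case (Theorem~\ref{thm:const}).
\item In Section~\ref{sec:limits}, we show that no such guarantee holds for arbitrary initial allocations, for submodular valuations, or for \EFX\ (Theorem~\ref{thm:limits}).
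\end{enumerate}

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Agents} & \textbf{Moves per update} & \textbf{Reference}\\
\midrule
Additive goods, arrivals only & fixed $n$ & $O(\sqrt m)$ amortized & \cite{HPPZ}\\
\midrule
Additive goods, memoryless & any $n$ & $O(n^2\log^3(nm))$ & Theorem~\ref{thm:rule}\\
Additive mixed manna, memoryless & fixed $n$ & $O(\log^3 m)$ & Theorem~\ref{thm:rule}\\
Additive mixed manna, with memory & fixed $n$ & $O(1)$ & Theorem~\ref{thm:const}\\
\midrule
Additive goods, arbitrary \EF\ start & $2$ & $\Omega(m)$ & \cite{KPKP}, Theorem~\ref{thm:limits}\\
Submodular goods & $2$ & $\Omega(m)$ & Theorem~\ref{thm:limits}\\
Identical additive goods, \EFX & $2$ & $\Omega(m)$ & Theorem~\ref{thm:limits}\\
\bottomrule
\end{tabular}
\caption{Bounds for deterministic algorithms, where $m$ is the largest number of items present at one time. All bounds after the first row are worst-case bounds.}
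\label{tab:results}
\end{table}

\paragraph{Further Related Work:}
In the model of \cite{HPPZ}, Yang \cite{Yang} uses $O(kT)$ moves when each agent has at most $k$ distinct values. Huang and Teh \cite{HT} maintain \EF\ under arrivals with reassignments that only upgrade the agents' goods, using up to quadratically many of them. Amanatidis et al.\ \cite{AGMP} study online fair division with a buffer of undecided items. Igarashi et al.\ \cite{IKSY} and Frank and Suksompong \cite{FS} ask when two \EF\ allocations of one instance are joined by a path of fair allocations. Bredereck et al.\ \cite{BDIJPS} study the complexity of finding a nearest fair allocation. For fully dynamic vector balancing in $[-1,1]^d$, Gupta et al.\ \cite{GGKKS} achieve discrepancy $O(\sqrt d)$ with $O(d\log m)$ amortized sign changes.

Several of our ingredients come from earlier work. Allocating two sets of items in opposite agent orders is an idea from \cite{HPPZ,ACIW}, also used in \cite{MAK}. A binary tree whose nodes pass a few undecided items upwards appears in \cite{GGKKS}. The use of sunflowers to find disjoint sets with equal sums goes back to Erd\H{o}s and S\'ark\"ozy \cite{ES}. The bundling of goods with chores in Lemma~\ref{lem:upward} follows Aziz et al.\ \cite{ALMS}.

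\section{Notation and Preliminaries}\label{sec:prelims}

We write $[k]=\{1,\dots,k\}$, and logarithms are to base $2$. The notation $O_n(\cdot)$ hides factors that depend only on $n$. The set of agents is $[n]$, where $n\ge2$. An \emph{item} $g$ has a \emph{name}, which is a positive integer, and a value $v_i(g)\in\R$ for each agent $i$. It is a \emph{good} if all these values are nonnegative. An \emph{instance} is a finite set of items with distinct names. Valuations are additive, $v_i(S)=\sum_{g\in S}v_i(g)$, unless stated otherwise. An \emph{allocation} $X=(X_1,\dots,X_n)$ of a set of items is a partition of that set into possibly empty bundles.

\begin{definition}[Envy and \EF-envy]
For agents $i\ne j$, let
\begin{align*}
e_{i\to j}(X)&=v_i(X_j)-v_i(X_i),\\
\eps_{i\to j}(X)&=e_{i\to j}(X)-\max\bigl(\{0\}\cup\{v_i(g):g\in X_j\}\cup\{-v_i(g):g\in X_i\}\bigr).
\end{align*}
The allocation $X$ is \EF\ if $\eps_{i\to j}(X)\le0$ for all $i\neq j$. It is \emph{upward envy-free} if $e_{i\to j}(X)\le 0$ whenever $i<j$, and \emph{downward envy-free} if $e_{i\to j}(X)\le0$ whenever $i>j$.
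\end{definition}

This is the usual notion of \EF\ for mixed manna \cite{ACIW}, in which only one item in total may be removed from the two bundles. If $X$ and $Y$ allocate disjoint sets of items, their bundlewise union satisfies
\begin{equation}\label{eq:union}
\eps_{i\to j}(X\cup Y)\le\eps_{i\to j}(X)+e_{i\to j}(Y).
\end{equation}

\begin{definition}[Blocks]
A \emph{block} is a tuple $B=(P_1,\dots,P_n)$ of disjoint sets of items, not all empty, called its \emph{parts}. We put $\spr_i(B)=\max_t v_i(P_t)-\min_t v_i(P_t)$. In the \emph{draft} of $B$, the agents $n,n-1,\dots,1$, in this order, each take a most valuable remaining part.
\end{definition}

The draft of $B$ is downward envy-free, and the envy of agent $i$ in it is at most $\spr_i(B)$.

We use two known theorems. A \emph{sunflower} with $p$ petals is a family of $p$ distinct sets whose pairwise intersections all equal the same set, called the kernel.

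\begin{fact}[Sunflower lemma; \cite{BCW}, building on \cite{ALWZ}]\label{fact:sun}
There is an absolute constant $c_0$ such that, for all $p,s\ge2$, every family of at least $(c_0p\log s)^s$ distinct sets of size $s$ contains a sunflower with $p$ petals.
\end{fact}

\begin{fact}[Tverberg's theorem \cite{Tverberg}]\label{fact:tv}
Any list of at least $(r-1)(d+1)+1$ points of $\R^d$ can be partitioned into $r$ sublists whose convex hulls have a common point.
\end{fact}

\section{Our Problem and Contribution}

\subsection{Problem Setup}

An \emph{update} is the arrival of an item, the loss of an item, or an arbitrary change of all agents' values for one item. A change of values can be simulated by a loss followed by an arrival.

\begin{problem}[\EF-\textsf{Maintenance}]
Choose an \EF\ allocation of an initial instance. After each update, and without knowledge of later updates, choose an \EF\ allocation of the current instance. The \emph{recourse} of an update is the number of items whose owner changes.
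\end{problem}

Our algorithms are deterministic, so the updates may depend on all earlier allocations. A \emph{memoryless rule} is a function from instances to allocations. The set of agents does not change. Some such restriction is needed: with $m$ goods of unit value, a new agent must receive $\lfloor m/(n+1)\rfloor$ of them.

The next definition extends the valid transfers of \cite{CNR} to several items.

\begin{definition}[Valid operation]
A simultaneous reassignment of some items that turns $X$ into $Y$ is \emph{valid} if $\eps_{i\to j}(Y)\le\max\{0,\eps_{i\to j}(X)\}$ for all $i\ne j$. Its \emph{size} is the number of items that change owner.
\end{definition}

A repair that ends in an \EF\ allocation is a valid operation whose size is its recourse. We do not claim that it can be split into valid transfers of single items.

\subsection{Our Main Results}

\begin{restatable}{theorem}{thmrule}\label{thm:rule}
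For every $n$ and each of the following two domains, there is a memoryless rule that always returns an \EF\ allocation, and under which an update of the item named $\ell$ has recourse
\begin{enumerate}[label=(\roman*),nosep]
\item $O(n^2\log^3(n\ell))$, for additive valuations over goods;
\item $O_n(\log^3(2\ell))$, for additive valuations over mixed manna.
\end{enumerate}
\end{restatable}

If each arriving item receives the smallest unused name, then $\ell$ never exceeds the largest number of items present at one time. With memory, the dependence on the number of items disappears.

\begin{restatable}{theorem}{thmconst}\label{thm:const}
For every $n$, there is a deterministic algorithm for \EF-\textsf{Maintenance} with additive valuations over mixed manna in which every update has recourse $O_n(1)$.
\end{restatable}

In particular, for fixed $n$, any $T$ updates cost $O(T)$ moves, which matches the lower bound of \cite{HPPZ}. The constant that our proof gives grows extremely fast with $n$. In neither theorem do we claim a running time polynomial in $n$.

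The main tool for Theorem~\ref{thm:const} does not involve fairness. A \emph{$\mu$-lottery} in $\R^d$ is a finite list of vectors, called \emph{outcomes}, with a probability distribution that has mean zero and gives each outcome probability at least $\mu$. A \emph{rounder} receives insertions and deletions of lotteries, starting from the empty set, and keeps one outcome of each present lottery selected.

\begin{restatable}{theorem}{thmround}\label{thm:round}
For all $d\ge0$ and $\mu\in(0,1/2]$, there are an integer $\Gamma=\Gamma(d,\mu)\geq 1$ and a deterministic rounder for $\mu$-lotteries in $\R^d$ with the following properties. Each update changes at most $\Gamma$ selections. In each coordinate, the absolute value of the sum of the selected outcomes is at most $\Gamma$ times the largest absolute value of that coordinate among the outcomes of the present lotteries.
\end{restatable}

Our last result shows where these guarantees stop. An allocation of goods is \EFX\ if $v_i(X_i)\ge v_i(X_j\setminus\{g\})$ for all $i,j$ and all $g\in X_j$. For non-additive valuations over goods, \EF\ asks for this inequality for some $g\in X_j$ whenever $X_j\neq\emptyset$.

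\begin{restatable}{theorem}{thmlimits}\label{thm:limits}
Consider two agents, and let $m\ge6$ be even.
\begin{enumerate}[label=(\roman*),nosep]
\item There is an \EF\ allocation of $m+1$ goods with additive valuations such that, after the loss of one good, it is not \EF\ and every nonempty valid operation has size at least $m/4$.
\item For monotone submodular valuations, starting from $m$ goods, every deterministic algorithm that maintains \EF\ can be forced to move at least $(m-2)/4$ goods during three arrivals.
\item For identical additive valuations, starting from $m$ goods, every algorithm that maintains \EFX\ can be forced to move $m/2$ goods after one arrival.
\end{enumerate}
\end{restatable}

\section{A Memoryless Rule for EF1-Maintenance}\label{sec:rule}

The plan is to keep a small \emph{core} that contains each agent's most significant items, and to cut everything else into blocks of tiny spread. Drafting the blocks creates no downward envy and very little upward envy. The core is then allocated with enough slack to absorb the upward envy.

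\subsection{Completing a Downward Envy-Free Allocation}

\begin{lemma}\label{lem:complete}
There is an integer $H=H(n)\geq n$ for which the following holds, and $H=n$ suffices if all items are goods. Let $\C$ be a set of items. Let $\tau_1,\dots,\tau_n\ge0$ be such that, whenever $\tau_i>0$, at least $H$ items $g\in\C$ have $|v_i(g)|\ge\tau_i$. Let $Y$ be a downward envy-free allocation of some items outside $\C$, with $e_{i\to j}(Y)\le\tau_i/2$ for all $i<j$. Then $\C$ has an allocation $Z$ such that $Y\cup Z$ is \EF.
\end{lemma}

By \eqref{eq:union}, it is enough to find an allocation $Z$ of $\C$ such that
\begin{equation}\label{eq:slack}
Z\text{ is \EF, and }\ \eps_{i\to j}(Z)\le-\tau_i/2\ \text{ for all } i<j .
\end{equation}
We treat goods here and mixed manna in Section~\ref{sec:mixed}.

\begin{proof}[Proof of Lemma~\ref{lem:complete} for goods]
Let $Z$ be the round-robin allocation of $\C$ in the order $1,\dots,n$, which is \EF. Let $i<j$ and $\tau_i>0$. Fewer than $n$ goods are taken before the first pick of $i$, so she values that pick at $\tau_i$ or more. In every later round she weakly prefers her pick to that of $j$. Removing the first pick of $j$ shows that $\eps_{i\to j}(Z)\le-\tau_i$.
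\end{proof}

\subsection{Blocks of Small Spread}

The number of items required in the next lemma is polynomial in $n$ and $\log(1/\delta)$. This lets us choose $\delta$ small enough to sum the spreads of all blocks.

\begin{lemma}\label{lem:block}
Let $\delta\in(0,1/2]$ and $L=\log(n/\delta)$. There is an integer $\kappa(\delta)=O(n^2L\log(nL))$ such that, for all $\theta_1,\dots,\theta_n\ge0$, any $\kappa(\delta)$ items with $|v_i(g)|\le\theta_i$ for all $i$ contain a block $B$ with $\spr_i(B)\le\delta\theta_i$ for all $i$.
\end{lemma}

\begin{proof}
Choose an integer $s\ge2$ with $s=O(nL)$ and $2^s\ge(3s/\delta)^n$. Let $\kappa=\kappa(\delta)=\lceil 2c_0ns\log s\rceil$, where we may assume $c_0\geq1$. For each $i$, cover $[-s\theta_i,s\theta_i]$ by at most $3s/\delta$ intervals of length $\delta\theta_i$. Classify the $s$-element subsets $A$ of the given items by the intervals that contain $v_1(A),\dots,v_n(A)$.

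There are at most $2^s$ classes and at least $(\kappa/s)^s\ge(2c_0n\log s)^s$ subsets. By Fact~\ref{fact:sun}, some class contains a sunflower $A_1,\dots,A_n$, with kernel $A_0$. The sets $A_t\setminus A_0$ are disjoint. They are nonempty because the $A_t$ are distinct sets of equal size. Removing $A_0$ from all the sets preserves the differences between their values, so these sets form the required block.
\end{proof}

\subsection{The Rule}

Regard the positive integers as the nodes of a binary tree with root $1$, in which $u$ has children $2u$ and $2u+1$. Node $u$ has depth $\lfloor\log u\rfloor$. For an absolute constant $a\geq1$ fixed below, put
\[
L_h=h+\lceil\log(nH)\rceil,\qquad \delta_h=2^{-aL_h},\qquad p_h=nH+\kappa(\delta_h).
\]
The \emph{top items} of agent $i$ in a set are its $H$ items of largest $|v_i|$, or all its items if it has fewer than $H$. The rule is Algorithm~\ref{alg:rule}. All its choices are made in a fixed way, for example lexicographically by names. Only the finitely many nodes with an item name in their subtree are processed. Every other node $u$ has $\mathrm{out}(u)=\emptyset$.

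\begin{algorithm}[htbp]
\caption{A memoryless \EF\ rule}\label{alg:rule}
\DontPrintSemicolon
\ForEach{node $u$, with children before parents}{
 $h\leftarrow$ the depth of $u$\;
 $S\leftarrow\mathrm{out}(2u)\cup\mathrm{out}(2u+1)$, together with the item named $u$ if there is one\;
 mark the top items of every agent in $S$\;
 for each $i$, let $\theta_i(u)$ be the $H$-th largest value of $|v_i|$ on $S$, or $0$ if $|S|<H$\;
 \While{$S$ has at least $\kappa(\delta_h)$ unmarked items}{
  find a block $B$ of unmarked items with $\spr_i(B)\le\delta_h\theta_i(u)$ for all $i$\;
  allocate $B$ by its draft and remove its items from $S$\;
 }
 erase the marks and set $\mathrm{out}(u)\leftarrow S$\;
}
allocate $\C=\mathrm{out}(1)$ by Lemma~\ref{lem:complete}, with $\tau_i=\theta_i(1)$\;
\end{algorithm}

\thmrule*

\begin{proof}
Use $H=n$ for (i) and the general value of $H$ for (ii). Unmarked items at $u$ satisfy $|v_i(g)|\le\theta_i(u)$, so Lemma~\ref{lem:block} provides the blocks. A node of depth $h$ outputs at most $p_h$ items. Hence it receives at most $2p_{h+1}+1$ items, and forms at most that many blocks.

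\emph{Fairness.} Let $Y$ be the union of all drafts. It is downward envy-free. Marked items are passed to the parent, so $\theta_i(u)\le\theta_i(1)=\tau_i$ for all $u$. Therefore
\[
e_{i\to j}(Y)\le\tau_i\sum_{h\ge0}2^h(2p_{h+1}+1)\,\delta_h .
\]
Each of $2^h$, $nH$ and $L_h$ is at most $2^{L_h}$. Lemma~\ref{lem:block} and $\log x\le x$ give $\kappa(\delta_{h+1})=O(a^2n^3L_h^2)$, and so $2p_{h+1}+1=O(a^22^{5L_h})$. The sum is thus $O\bigl(a^2\sum_{L\ge1}2^{-(a-6)L}\bigr)$. This is at most $1/2$ for a sufficiently large absolute constant $a$. The set $\C$ contains the items marked at the root, so Lemma~\ref{lem:complete} applies and the output is \EF.

\emph{Recourse.} Consider two instances that differ only at the name $\ell$, and let $D=\lfloor\log\ell\rfloor$. A node outside the path from $\ell$ to the root sees the same items in its subtree in both instances. It therefore allocates the same blocks in the same way and has the same output. Any item not allocated at such a node is either named by one of the $D+1$ nodes of the path, or output by one of the $D+2$ children that hang off the path. So the recourse is at most
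\[
(D+2)\Bigl(1+\max_{h\le D+1}p_h\Bigr).
\]
If $H=n$, then $L_{D+1}=O(\log(n\ell))$ and the maximum is $O(n^2\log^2(n\ell))$. This proves (i). For general $H$, the maximum is $O_n(\log^2(2\ell))$, which proves (ii).
\end{proof}

\subsection{The Completion Lemma for Mixed Manna}\label{sec:mixed}

We first need a replacement for round-robin.

\begin{lemma}\label{lem:upward}
Every set of items has an allocation that is both \EF\ and upward envy-free.
\end{lemma}

\begin{proof}
A \emph{package} is a nonempty set of items that some agent values nonnegatively. Partition the items into packages and \emph{loose} items, where every loose item has negative value for all agents. Singletons show that this is possible. Choose a partition with the fewest loose items and, subject to this, the most packages. Let $\pi_i=\sum_M\max\{v_i(M),0\}$, where $M$ ranges over its packages. The partition has two properties.
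\begin{enumerate}[label=(\alph*)]
\item If $v_i(M)>0$, then $v_i(g)\ge v_i(M)$ for some $g\in M$. Indeed, take $g\in M$ with $v_i(g)>0$. If $v_i(M\setminus\{g\})>0$, then $M$ splits into two packages.
\item Every loose item $g$ has $v_i(g)<-\pi_i$ for all $i$. Otherwise, $g$ and the packages that $i$ values positively merge into one package.
\end{enumerate}

Add $r\in\{0,\dots,n-1\}$ dummy items of value zero to the loose items, so that their total number is a multiple of $n$. Allocate these by round-robin in the order $1,\dots,n$, and call the result $\Lambda$. The dummies go to the agents $1,\dots,r$ in the first round. Call these agents \emph{early} and the others \emph{late}.

Next, the late agents run round-robin on the packages in increasing order. An agent passes if all remaining packages have negative value for her. When all late agents pass, the early agents do the same with the rest. This allocates every package; call the result $\Pi$.

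Nobody takes a package that she values negatively, so $e_{i\to j}(\Pi)\le\pi_i$ for all $i,j$. If $i$ is late and $j$ is early, then $e_{i\to j}(\Pi)\le0$. Now let $i$ and $j$ be of the same kind. If $i<j$, comparing picks of the same round gives $e_{i\to j}(\Pi)\le0$. If $i>j$, compare each pick of $i$ with the next pick of $j$. This bounds the envy by the positive part of her value for the first package of $j$, so $\eps_{i\to j}(\Pi)\le0$ by (a).

We check $\Lambda\cup\Pi$, with the dummies discarded. Let $i<j$. Then $e_{i\to j}(\Lambda)\le0$, which settles agents of the same kind. Otherwise $i$ is early and $j$ is late. In the first round $i$ took a dummy and $j$ took a loose item, so $e_{i\to j}(\Lambda)<-\pi_i$ by (b). Thus $\Lambda\cup\Pi$ is upward envy-free.

Let $i>j$. If $i$ holds no loose item, then $i$ and $j$ are of the same kind and $e_{i\to j}(\Lambda)\le0$, so \eqref{eq:union} applies with $\eps_{i\to j}(\Pi)\le0$. Otherwise, remove the last loose item of $i$, and compare each of her other loose items with the pick of $j$ in the following round. This gives $\eps_{i\to j}(\Lambda)\le0$, which suffices if $i$ is late and $j$ is early. If they are of the same kind, the first loose item of $j$ is unused in the comparison. Then $\eps_{i\to j}(\Lambda)<-\pi_i$ by (b), and \eqref{eq:union} again applies.
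\end{proof}

The slack in \eqref{eq:slack} comes from one special block.

\begin{proof}[Proof of Lemma~\ref{lem:complete} for mixed manna]
Let $H=n^22^{n^3}(4n)^n$. If all $\tau_i$ are zero, use Lemma~\ref{lem:upward}. Otherwise $|\C|\ge H$, and every agent $i$ has $H$ items in $\C$ with $|v_i|\ge\tau_i$. Choose disjoint sets $F_1,\dots,F_n\subseteq\C$ of size $H/n$, with $|v_i|\ge\tau_i$ on $F_i$.

Say that one set \emph{dominates} another for $i$ if the minimum of $|v_i|$ on the first is at least its maximum on the second. For each agent $i$ and each pair of the sets in turn, compare the medians of $|v_i|$ on the two sets. Keep the upper half of the set with the larger median, and the lower half of the other. Each set is halved at most $n^3$ times. Afterwards, any two of the sets are comparable for every agent.

Domination is transitive, so for each $i$ some set $F_{t(i)}$ dominates all the others. Let $\theta_i$ be the minimum of $|v_i|$ on it. Then $\theta_i\ge\tau_i$, and $|v_i|\le\theta_i$ on the other sets.

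Classify the items of each $F_t$ by the following data for every agent $i$. If $t=t(i)$, record whether $v_i(g)\ge0$. Otherwise, record which of $4n$ intervals of length $\theta_i/(2n)$ covering $[-\theta_i,\theta_i]$ contains $v_i(g)$. There are at most $(4n)^n$ classes, so $F_t$ has $n$ items of the same class. Form a block by putting one of these $n$ items in each part, for every $t$. Let $V$ be its draft.

Fix $i\ne j$. The items outside $F_{t(i)}$ contribute at most $\theta_i/2$ to $e_{i\to j}(V)$. Let $g\in V_i$ and $g'\in V_j$ be the items from $F_{t(i)}$. If $i$ values both nonnegatively, remove $g'$. If she values both negatively, remove $g$. In either case the other item contributes at most $-\theta_i$ to her envy. Hence $\eps_{i\to j}(V)\le-\theta_i/2$.

Allocate the rest of $\C$ by Lemma~\ref{lem:upward}, call this $W$, and let $Z=V\cup W$. For $i<j$, we have $\eps_{i\to j}(Z)\le\eps_{i\to j}(V)+e_{i\to j}(W)\le-\tau_i/2$. For $i>j$, we have $\eps_{i\to j}(Z)\le\eps_{i\to j}(W)+e_{i\to j}(V)\le0$. This is \eqref{eq:slack}.
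\end{proof}

\section{Dynamic Rounding with Constant Recourse}\label{sec:rounding}

\thmround*

Call a dynamic procedure \emph{local} if one insertion or deletion in its input causes $O(1)$ insertions and deletions in its output. Modifying an object counts as a deletion and an insertion. A sequence of $O(1)$ local procedures is local, provided that each reads only the original input and the outputs of earlier ones. In this section, constants depend on $d$ and $\mu$.

We prove the theorem by induction on $d$, for all $\mu$ at once. For $d=0$, select any outcome and never change it. Let $d\ge1$.

\subsection{Reduction to Two Outcomes}

It suffices to solve the following problem locally. There is a changing set of \emph{elements} $g$, each with a vector $a_g\in\R^d$ and a \emph{target} $z_g\in[\mu,1-\mu]$. We must maintain $x_g\in\{0,1\}$ such that
\begin{equation}\label{eq:goal}
\Bigl|\sum_g(x_g-z_g)\,a_{g,\iota}\Bigr|=O(M_\iota)\quad\text{for all }\iota\in[d],\qquad\text{where }M_\iota=\max_g|a_{g,\iota}| .
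\end{equation}

Indeed, a $\mu$-lottery has at most $1/\mu$ outcomes, and we can select one in at most $1/\mu$ stages. Stage $t$ handles the lotteries with more than $t$ outcomes whose first $t-1$ outcomes were rejected. It accepts outcome $t$ if $x_g=1$ and rejects it if $x_g=0$. The last outcome is selected if all others are rejected. Here $z_g\in[\mu,1-\mu]$ is the conditional probability of outcome $t$, and $a_g$ is outcome $t$ minus the conditional mean of the later outcomes. Then $(x_g-z_g)a_g$ is the change in the conditional mean, and these changes add up to the selected outcome. Each coordinate of $a_g$ is at most twice the largest absolute value of that coordinate in an outcome. Each stage uses its own copy of the solution to \eqref{eq:goal}.

Write $\alpha(a)$ for the first coordinate of a vector $a$. Replacing $(a_g,z_g,x_g)$ by $(-a_g,1-z_g,1-x_g)$ if necessary, assume $\alpha(a_g)\ge0$. For an integer $c$, \emph{class} $c$ consists of the elements with $2^c\le\alpha(a_g)<2^{c+1}$.

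We shall round all but $O(1)$ elements of each class so that the error in the first coordinate cancels exactly. Rounders in dimension $d-1$ will control the other coordinates. To cancel the error, we need many disjoint sets of elements that can each supply multiples of one common vector.

\subsection{Groups and Batches}

Let $k=\lceil8/\mu\rceil$ and $K=k(d+1)$. A \emph{group} is a set $U$ of $K$ elements of one class, with weights $\lambda_g\in[0,1/k]$ that sum to $1$. Its \emph{pivot} is $\sum_{g\in U}\lambda_ga_g$. The \emph{width} of a set of elements is the difference between its largest and smallest values of $\alpha(a_g)$. A \emph{batch} in class $c$ is a family of disjoint groups with a common pivot, whose union satisfies
\begin{equation}\label{eq:narrow}
(\text{number of elements})\cdot(\text{width})\le2^c .
\end{equation}
Any subfamily of a batch is a batch.

\begin{lemma}\label{lem:batch}
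Any $p\ge K^2$ elements of a class contain a batch of $r=\lfloor\sqrt p/K\rfloor$ groups.
\end{lemma}

\begin{proof}
Sort the elements by $\alpha$. Since $p\ge(rK)^2$, there are $rK$ disjoint runs of $rK$ consecutive elements. One of them has width at most $2^c/(rK)$, and so satisfies \eqref{eq:narrow}. By Fact~\ref{fact:tv}, this run splits into $rk$ sets whose convex hulls share a point $w$. By Carath\'eodory's theorem, at most $d+1$ elements of each set suffice to express $w$. Use the remaining elements, with coefficient zero, to pad each set to size exactly $d+1$. Now join the sets $k$ at a time and divide the coefficients by $k$.
\end{proof}

In each class we maintain disjoint \emph{live} groups. An element in no live group is \emph{spare}. We also keep a \emph{plan}, which is a batch of spare elements whose groups are waiting to become live. Let $N$ be the current size of the class, let $p$ be its number of spare elements, and let $N_0$ be a sufficiently large constant.

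Whenever $N\le N_0$, we discard all live groups and the plan. After an update of the class that leaves $N>N_0$, we do the following.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item If the update deleted an element of a live or planned group, discard that group.
\item Repeat three times: if the plan is empty, obtain a new plan by applying Lemma~\ref{lem:batch} to the spare elements; then remove one group from the plan and make it live.
\item While $p<N/(4K)$, discard the oldest live group.
\end{enumerate}

\begin{lemma}\label{lem:schedule}
This procedure is well defined, and it has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Each update creates or discards $O(1)$ live groups.
\item After each update, $p\le N/(4K)+N_0$.
\item For every $j$ up to the number of live groups, the $j$ youngest live groups come from $O(1+j/\sqrt N)$ plans.
\end{enumerate}
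\end{lemma}

\begin{proof}
Let $\Delta=p-N/(4K)$. It is nonnegative before each update. The update and Step~1 change it by an amount in $[-1,K]$, and Step~2 lowers it by $3K$. For large $N_0$, we therefore have $p\ge N/(8K)\ge K^2$ throughout Step~2. So a new plan exists, and it has $\Omega(\sqrt N)$ groups. Step~3 discards at most four groups, and if it discards any, it ends with $\Delta<K$. When $N$ falls to $N_0$, only $O(1)$ groups are discarded, and $\Delta\le N_0$ whenever $N\le N_0$. This proves (i) and, by induction on time, (ii).

Part (iii) is trivial for $N\le2N_0$. Otherwise, consider the last $j$ updates of the class. As $j\le N/K\le N/2$, the size of the class was at least $N/2>N_0$ during them. They created $3j$ live groups, of which Step~1 discarded at most $j$. If Step~3 discarded one of these $3j$ groups, then no older group is live. If it did not, then at least $2j$ of them are live. In both cases, the $j$ youngest live groups were created during these updates. Each update removes at most four groups from plans, and each plan started in this period had $\Omega(\sqrt N)$ groups. The bound follows.
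\end{proof}

By (iii), the live groups come from at most $\beta\sqrt N$ plans, for a constant $\beta$. Let $q$ be the smaller of $\lceil K\beta\sqrt N\rceil$ and half the number of live groups, rounded down. The $q$ youngest live groups form \emph{level 2}, and the others form \emph{level 1}.

From now on, a batch means a nonempty set consisting of all live groups of one plan and one level. Each class has at most $\beta\sqrt N$ batches on level~1 and, by (iii), $O(1)$ batches on level~2. In each batch we designate one group as its \emph{head}, and we keep it as long as it remains in that batch.

The \emph{guests} of level~1 are the spare elements. The guests of level~2 are the elements of the heads of level~1. In each class and on each level, we greedily maintain a maximal matching of guests to groups, in which any guest may be matched to any group.

Only $O(1)$ guests per class are unmatched. On level~1, by (ii), the number of groups is at least
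\[
\frac{N-p}{2K}\ge\frac{N}{4K}-N_0\ge p-2N_0 .
\]
On level~2, there are at most $K\beta\sqrt N$ guests, and $q=\lceil K\beta\sqrt N\rceil$ once $N$ exceeds a constant.

An update changes $q$ by $O(1)$. With (i), this shows that the groups, levels, heads and matchings are all maintained locally. None of them depends on the targets.

\subsection{Rounding One Level}

We apply the following procedure to level~1 and then to level~2. It assumes that guests have targets in $[\mu/2,1-\mu/2]$, and that the elements of the groups of this level have their original targets. It rounds the matched guests and the groups other than heads, and it gives new targets to the elements of the heads. Each level uses two rounders of dimension $d-1$, which are shared by all classes.

For a batch with pivot $w$, define the linear map
\[
\Phi_w(a)=a-\frac{\alpha(a)}{\alpha(w)}\,w .
\]
Its values have first coordinate zero, so we may regard them as vectors of $\R^{d-1}$. The pivot is a convex combination of vectors of present elements of the class. Hence $|w_\iota|\le M_\iota$ and $2^c\le\alpha(w)<2^{c+1}$. For each element $g$ of the class, it follows that $|\Phi_w(a_g)_\iota|\le3M_\iota$.

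\paragraph{(a) Guests.}
For a guest $g$ matched to a group $U$ with pivot $w$, give the first rounder the lottery $(x-z_g)\Phi_w(a_g)$, where $x\in\{0,1\}$ has mean $z_g$. Its selection defines $x_g$. Put
\[
s_U=(x_g-z_g)\,\alpha(a_g)/\alpha(w),
\]
and put $s_U=0$ if $U$ has no guest. Then $|s_U|\le2$.

\paragraph{(b) Counts.}
For each group $U$ other than a head, maintain a number $b_U\in[-1,1]$ such that $\sum_{g\in U}z_g+b_U-s_U$ is an integer. We also require $|\sum_Ub_U|\le1$ within each batch.

This can be done locally. When $U$ is new or $s_U$ changes, choose any admissible $b_U$. Each such event, and each departure of a group, changes the sum by at most $2$. While the sum exceeds $1$, subtract $1$ from a positive $b_U$. While it is below $-1$, add $1$ to a negative $b_U$.

\paragraph{(c) Groups other than heads.}
For $g\in U$, let $y_g=z_g+(b_U-s_U)\lambda_g$. Since $4/k\le\mu/2$, we have $y\in[\mu/2,1-\mu/2]^U$. The sum $\nu$ of its entries is an integer.

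Let $\bar y$ be the constant vector with sum $\nu$, and write $y=(\mu/2)\bar y+(1-\mu/2)y'$. Then $y'\in[0,1]^U$ has sum $\nu$, so it is a convex combination of $0/1$ vectors with sum $\nu$. Also, $\bar y$ is the average of all such vectors. Hence there is a distribution on these vectors that has mean $y$ and gives each of them probability at least $\mu2^{-K-1}$.

For $x$ drawn from this distribution, let $f_U=\sum_{g\in U}(x_g-y_g)a_g$. Give the lottery $\Phi_w(f_U)$ to the second rounder. Its selection defines $x$ on $U$. For the selected $x$, put $r_U=\alpha(f_U)/\alpha(w)$. Since $\sum_{g\in U}(x_g-y_g)=0$, the number $|\alpha(f_U)|$ is at most $K$ times the width of $U$. By \eqref{eq:narrow}, $\sum_U|r_U|\le1$ within each batch.

\paragraph{(d) Heads.}
For a batch with head $U_0$, let
\[
t=-s_{U_0}-\sum_{U\ne U_0}(b_U+r_U),
\]
where the sum is over the batch. Then $|t|\le4$. Give each $g\in U_0$ the new target $z'_g=z_g+t\lambda_g$, which lies in $[\mu/2,1-\mu/2]$.

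\begin{lemma}\label{lem:level}
The procedure (a)--(d) is local. The vector
\[
\sum_{g\text{ rounded in (a) or (c)}}(x_g-z_g)a_g+\sum_{g\text{ in a head}}(z'_g-z_g)a_g
\]
has first coordinate zero, and its $\iota$-th coordinate has absolute value $O(M_\iota)$ for all $\iota\ge2$.
\end{lemma}

\begin{proof}
The rounders in (a) and (c) are local by induction, and we have seen that (b) is local. In (d), a change of one number affects the $K$ targets of one head. No step reads the output of a later step, so the whole procedure is local.

Fix a batch. The guest of $U$ contributes its selected outcome plus $s_Uw$. A group $U\ne U_0$ contributes $(b_U-s_U)w+f_U$, which is its selected outcome plus $(b_U-s_U+r_U)w$. The head contributes $tw$. By the choice of $t$, the multiples of $w$ cancel.

The displayed vector is therefore the sum of the outcomes selected by the two rounders. Every outcome has first coordinate zero, and its $\iota$-th coordinate is at most $3KM_\iota$ in absolute value. The induction hypothesis gives the bound.
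\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Run the procedure on level~1. Then run it on level~2, whose guests carry the targets produced on level~1. The elements not yet rounded are the unmatched guests, the elements of the heads of level~2, and the elements with $\alpha(a_g)=0$. Round these from their current targets by a fifth rounder of dimension $d-1$, which ignores the first coordinate.

Each class has only $O(1)$ such elements. Their error in the first coordinate is therefore $O(\sum_c2^{c+1})=O(M_1)$, where $c$ ranges over the nonempty classes. Their error in any other coordinate $\iota$ is $O(M_\iota)$ by induction. The total error is the sum of this error and the two vectors of Lemma~\ref{lem:level}, which proves \eqref{eq:goal}. The construction is a sequence of $O(1)$ local procedures, so it is local.
\end{proof}

\section{EF1-Maintenance with Constant Recourse}\label{sec:constant}

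In this section, constants depend on $n$. We again use a core and a set of blocks. The blocks now have constant size, so their spreads are too large to be summed. Instead, we use Theorem~\ref{thm:round} to make them cancel, while keeping downward envy-freeness exact.

\subsection{Maintaining Blocks of Constant Size}

Let $H$ be as in Lemma~\ref{lem:complete}. Let $\tau_i$ be the $H$-th largest value of $|v_i|$ in the current instance, or $0$ if there are fewer than $H$ items. A single loss may lower $\tau_i$ by an arbitrary factor, so the blocks are formed without reference to it.

\begin{lemma}\label{lem:dynblocks}
For every constant $\delta\in(0,1)$, a local procedure maintains a partition of the items into a core of size $O(1)$ and blocks of at most $n^n$ items each. The core contains the top items of every agent, and each block $B$ satisfies $\spr_i(B)\le\delta\tau_i$ for all $i$.
\end{lemma}

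\begin{proof}
Let $\eta=\delta/n^{2n}$. Turn each item $g$ into the block $(\{g\},\emptyset,\dots,\emptyset)$, and pass the blocks through stages $i=1,\dots,n$.

Consider a block $(P_1,\dots,P_n)$ that enters stage $i$, and call the largest $|v_i|$ among its items its \emph{magnitude}. A block of magnitude zero is passed on unchanged. If the magnitude lies in $[2^c,2^{c+1})$, the \emph{type} of the block consists of $c$ and the numbers $\lfloor v_i(P_t)/(\eta2^c)\rfloor$ for $t\in[n]$. Within each type, we greedily keep the blocks in $n$-tuples, with fewer than $n$ left over. The leftover blocks, called \emph{$i$-remnants}, are passed on unchanged.

A tuple of blocks $(P^r_1,\dots,P^r_n)$, $r\in[n]$, is merged into one block. Its $t$-th part is $\bigcup_rP^r_{t+r}$, with indices modulo $n$. Each new part uses each index once, so the merged block has $\spr_i\le n\eta2^c$. Every stage is local, and a block leaving stage $i$ has at most $n^i$ items. In particular, there are $O(1)$ types for each $c$.

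After stage $n$, move a block into the core if, for some agent $i$, it contains a top item of $i$ or an $i$-remnant with magnitude in $(\eta\tau_i,\tau_i]$. This range meets $O(1)$ values of $c$, so the core has $O(1)$ items. That holds both before and after each update, so this last step is also local.

Let $B$ be a block outside the core. All its items have $|v_i|\le\tau_i$. It is composed of at most $n^n$ outputs of stage $i$, each of which contributes one part to each part of $B$. An output that was merged in stage $i$ has $\spr_i\le n\eta\tau_i$. Any other output has magnitude at most $\eta\tau_i$, and so has $\spr_i\le n^n\eta\tau_i$. Adding these bounds gives $\spr_i(B)\le n^{2n}\eta\tau_i=\delta\tau_i$.
\end{proof}

\subsection{Allocating the Blocks}

\begin{lemma}\label{lem:onesided}
There are a constant $D=D(n)\ge1$ and a local procedure with the following property. Given a changing set of disjoint blocks, it assigns the parts of each block bijectively to the agents. The resulting allocation $Y$ is downward envy-free, and $e_{i\to j}(Y)\le D\max_B\spr_i(B)$ for all $i\ne j$.
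\end{lemma}

\begin{proof}
Let $\Gamma=\Gamma(2n,1/n)$. Define $E_1=0$ and, for $j=2,\dots,n$,
\[
Q_j=j(\Gamma+E_{j-1}),\qquad E_j=E_{j-1}+\Gamma+Q_j .
\]

\emph{The procedure.} We run stages $j=n,n-1,\dots,2$. At stage $j$, each block has $j$ remaining parts, and one of them is given to agent $j$. Agent $1$ receives the last part.

Rank the blocks by the spread of $v_j$ over their remaining parts. The $Q_j$ blocks with the largest spreads are \emph{special}; if there are fewer blocks, all are special. Let $\sigma_j$ be the largest such spread of a non-special block, or $0$ if there is none. For a remaining part $P$ of any block, define the \emph{score}
\[
u_j(P)=\max\Bigl\{v_j(P)-\max_{P'}v_j(P'),\ -\sigma_j\Bigr\}\in[-\sigma_j,0],
\]
where $P'$ ranges over the remaining parts of the same block.

In a special block, agent $j$ takes a best remaining part. For each other block, give the rounder of stage $j$ the uniform lottery over the remaining parts $P$. The coordinates of the outcome $P$ are $v_i(P)$ for $i\in[n]$ and $u_i(P)$ for $i\ge j$, each minus its average over the remaining parts. We pad with zeros to dimension $2n$. Agent $j$ takes the selected part.

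The truncation at $-\sigma_j$ has no effect on non-special blocks. So a change of $\sigma_j$ alters scores only in the $O(1)$ blocks that are special before or after the update. Hence every stage is local.

\emph{A general estimate.} Let $\phi$ be one of the functions used as a coordinate at stage $h$, and hence at all subsequent stages. Suppose that it varies by at most $\rho$ over the parts of any one block that remain at stage $h$. Write $\phi(Y_t)$ for its sum over the parts given to agent $t$. For $l\le h$, let
\[
A_l=\frac1l\sum_{t\le l}\phi(Y_t).
\]
This equals the sum, over all blocks, of the average of $\phi$ over the parts given to agents $1,\dots,l$. For $l\ge2$, Theorem~\ref{thm:round} and the bound on the number of special blocks give $|\phi(Y_l)-A_l|\le(\Gamma+Q_l)\rho$. Also, $A_l-A_{l-1}=(\phi(Y_l)-A_l)/(l-1)$ and $\phi(Y_1)=A_1$. The triangle inequality now gives
\begin{equation}\label{eq:avg}
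|\phi(Y_t)-A_l|\le E_l\,\rho\qquad\text{for all }t\le l\le h .
\end{equation}
Taking $\phi=v_i$ and $l=h=n$ proves the bound on envy, with $D=2E_n$.

\emph{Downward envy-freeness.} Take $\phi=u_j$, $h=j$ and $\rho=\sigma_j$. If $\sigma_j>0$, there are exactly $Q_j$ special blocks at stage $j$. In each of them, the part of agent $j$ has score $0$, and some remaining part has score $-\sigma_j$. So her part exceeds the average by at least $\sigma_j/j$. Consequently,
\[
u_j(Y_j)-A_j\ge(Q_j/j-\Gamma)\sigma_j=E_{j-1}\sigma_j .
\]
This also holds if $\sigma_j=0$, since all scores are then zero. In particular, $A_{j-1}\le A_j$. For $t<j$, inequality \eqref{eq:avg} gives
\[
u_j(Y_t)\le A_{j-1}+E_{j-1}\sigma_j\le u_j(Y_j).
\]
Finally, truncation can only raise a score, and it never affects a part given to agent $j$. Hence $v_j(Y_j)-v_j(Y_t)\ge u_j(Y_j)-u_j(Y_t)\ge0$.
\end{proof}

\thmconst*

\begin{proof}
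Maintain the core and the blocks of Lemma~\ref{lem:dynblocks}, with $\delta=1/(2D)$. Allocate the blocks by Lemma~\ref{lem:onesided}. The resulting allocation $Y$ is downward envy-free and satisfies $e_{i\to j}(Y)\le\tau_i/2$. After each update, allocate the core afresh by Lemma~\ref{lem:complete}. The union is \EF.

An item can change owner only if it is in the core before or after the update, or in one of the $O(1)$ blocks that were created, destroyed or reassigned. There are $O_n(1)$ such items. To obtain the initial allocation, simulate the arrival of the initial items one at a time.
\end{proof}

\section{Lower Bounds}\label{sec:limits}

Konev et al.\ \cite{KPKP} show that the nearest \EF\ allocation can be far away. Part (i) below shows in addition that this distance cannot always be covered in small valid steps, however many steps are allowed.

\thmlimits*

\begin{proof}
(i) Write $m=2q+2$. Agent $1$ holds a set $A$ of $q+2$ goods and one more good $g^*$. Agent $2$ holds a set $B$ of $q$ goods. Both agents value each good of $A$ at $1$. Each good of $B$ is worth $\rho_1=1+4/(q-1)$ to agent $1$ and $\rho_2=1+1/q$ to agent $2$. Finally, $v_1(g^*)=1$ and $v_2(g^*)=0$. Then $\eps_{1\to2}=\eps_{2\to1}=0$. After the loss of $g^*$, we have $\eps_{1\to2}=1$ and $\eps_{2\to1}=0$.

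Suppose that a nonempty valid operation moves $p$ goods of $A$ and $r$ goods of $B$, and results in $Y$. We have $\eps_{1\to2}(Y)\ge1+2(p-r\rho_1)$. Thus $p\le r\rho_1$, and in particular $r\ge1$. It follows that
\[
0\ge\eps_{2\to1}(Y)=1+2(r\rho_2-p)-\rho_2=2(r-p)+\frac{2r-1}{q},
\]
so $p\ge r+1$. Now $r+1\le r\rho_1$ gives $r\ge(q-1)/4$. Hence $p+r\ge(q+1)/2=m/4$.

(ii) Start with $m$ goods and $v_1(S)=v_2(S)=|S|$. The algorithm chooses an allocation $X$ with $|X_1|=|X_2|=m/2$. Three new goods arrive. For every bundle $S$ that contains a new good, let
\[
v_i(S)=2m+|S\cap X_{3-i}| .
\]
This is a coverage function, and hence monotone and submodular. Indeed, let each old good cover its own point, and let each new good cover the points of $X_i$ and a common set of $3m/2$ further points.

In the final allocation $Y$, some agent $j$ holds at least two new goods. The other agent $i$ values $Y_j$, with any one good removed, at $2m+|Y_j\cap X_j|-1$ or more. She values $Y_i$ at $2m+|Y_i\cap X_j|$ or less. So \EF\ requires $|Y_i\cap X_j|\ge(m-2)/4$.

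(iii) Start with $m$ goods of value $1$, so that each agent holds $m/2$ of them. A good of value $m+1$ arrives. Under \EFX, its owner can hold no other good, so she gives up $m/2$ goods.
\end{proof}

\section{Future Directions}

For additive valuations, the size of the operations needed to restore \EF\ depends on who chooses the allocation. From an arbitrary \EF\ allocation it can be linear in the number of items. From well-chosen ones it is bounded by a function of the number of agents. We mention some questions that remain.
\begin{enumerate}
\item Is there an algorithm whose recourse is polynomial in $n$ and independent of the number of items? For chores, even a bound polynomial in $n$ and $\log m$ is not proved here. It would follow from Lemma~\ref{lem:complete} with a polynomial $H$.
\item Must the recourse of a memoryless rule be unbounded for some fixed $n$?
\item Can the guarantee of Theorem~\ref{thm:rule}(i) be achieved in polynomial time? The only inefficient step of Algorithm~\ref{alg:rule} for goods is the search for a block.
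\end{enumerate}

\end{document}
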